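# Nonexistence, Divergence and Iteration Lower Bounds for the Nonconvex Fully-Connected Tensor Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex model RNC-FCTN of Liu et al. fits a fully-connected tensor network (FCTN) to corrupted data by proximal alternating minimization (PAM), which is claimed to converge on every input. We refute this claim and limit what can replace it. Throughout, the data are real, the FCTN rank is held fixed, and each mode size is at least the product of the adjacent ranks. First, if the network has an induced cycle of even ranks, then an open set of fully observed tensors has no best approximation, and RNC-FCTN has no minimizer there. Second, if the ranks greater than one contain a cycle, then the PAM cores tend to infinity for an open set of fully observed data and initial points. This set includes noiseless data of the prescribed rank. Third, for order $N$ and uniform rank $R$ with $R^{\lfloor N/3\rfloor}\ge 90$, we construct a limit of rank-$R$ tensors whose approximations of error $\varepsilon\le R^{-cN^2}$ need cores with norm product at least $\varepsilon^{-K}$, where $K=2^{\Omega(R^{2\lfloor N/3\rfloor})}$. An exponent $2^{O(NR^{2N-2}\log N)}$ always suffices. For fixed $N$, PAM with polynomially bounded initial cores and parameters therefore needs doubly exponentially many iterations in $R^2$ to reach inverse polynomial accuracy on some rank-$R$ tensors.

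## 1 Introduction

Robust tensor completion seeks a low-rank tensor $\mathcal X$ and a sparse tensor $\mathcal E$ whose sum agrees with the data $\mathcal O$ on an observed set $\Omega$. Liu et al. [1] measure low rank by the FCTN decomposition of Zheng et al. [2], which joins every two cores by a bond. Their nonconvex model RNC-FCTN is

$$\min_{A,\mathcal X,\mathcal E}\ \tfrac12\|\mathcal X-\mathrm{FCTN}(A)\|_F^2+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal P_\Omega(\mathcal X+\mathcal E)=\mathcal P_\Omega(\mathcal O),\tag{1.1}$$

where $A=(A_1,\dots,A_N)$ lists the cores. They apply PAM to the penalized objective

$$f=\tfrac12\|\mathcal X-\mathrm{FCTN}(A)\|_F^2+\lambda\|\mathcal E\|_1+\tfrac\beta2\|\mathcal Y-\mathcal X-\mathcal E\|_F^2+\Phi(\mathcal Y),\tag{1.2}$$

where $\Phi$ is the indicator function of $\mathcal P_\Omega(\mathcal Y)=\mathcal P_\Omega(\mathcal O)$.

Theorem 4 of [1] states that the PAM sequence converges to a critical point. It rests on the theory of Attouch et al. [3], which requires a bounded sequence. However, the boundedness argument in [1] only bounds each iterate in terms of the previous one, and this gives no uniform bound.

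Landsberg et al. [4] showed that the tensors represented by a network with a cycle need not form a closed set. Barthel et al. [5] extended this and exhibited optimization problems without minimizers. Over $\mathbb C$, a theorem of Qi et al. [6] implies that almost every tensor still has a best approximation. Over $\mathbb R$, de Silva and Lim [7] proved that best approximations of low canonical polyadic (CP) rank fail to exist on sets of positive volume. However, non-closedness alone does not give such a set for tensor networks, and we know of no earlier example.

When approximating cores must grow, the next question is how fast. For CP rank, Lehmkuhl and Lickteig [8] gave an exponential upper bound on the order of approximation, and polynomial bounds were recently obtained under additional assumptions [9]. For tensor networks, related degrees control the cost of using degenerations [10]. Exponential lower bounds are known for two neighbouring problems, tensor scaling [11] and the reweighting of shortest paths [12]. However, neither restricts the cores that can approximate a given tensor.

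This paper makes three contributions, all for fixed ranks and mode sizes at least the product of the adjacent ranks.

(i) If the network has an induced cycle of even ranks, then best real approximations fail to exist on an open set, as do minimizers of (1.1) and (1.2) under full observation (Theorem 2). This covers FCTNs, tensor rings and grids of even uniform rank.

(ii) If the ranks greater than one contain a cycle, then PAM diverges on an open set of fully observed data and initial points, including data that can be fitted exactly (Theorem 3). Thus Theorem 4 of [1] remains false even if a null set of inputs is excluded.

(iii) For uniform rank $R$ with $R^{\lfloor N/3\rfloor}\ge90$, the worst-case growth exponent $K$ of the cores satisfies $\log\log K=\Theta(N\log R)$ (Theorems 4 and 5). The lower bound applies already at inverse polynomial accuracy. It yields an iteration lower bound for every initial point and every $\Omega$ (Corollary 1).

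Section 2 collects notation and basic facts. Section 3 proves a local normal form for FCTN cores, on which all three contributions rest. Section 4 proves (i) and (ii), and Section 5 proves (iii). Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a tensor $\mathcal Y$, the mode-$k$ unfolding is $Y_{(k)}$, and $B\cdot\mathcal Y=\mathcal Y\times_1B_1\cdots\times_NB_N$.

**Definition 1 (Rank graph and labelings).** The *rank graph* of an FCTN rank $(R_{j,k})$ has vertex set $[N]$ and an edge $e=\{j,k\}$ whenever $R_e=R_{j,k}\ge2$. A *labeling* $x$ assigns a label $x_e\in[R_e]$ to every edge. Its restriction $x_k$ to the edges at $k$ is a *local label*. There are $d_k=\prod_{e\ni k}R_e$ local labels at $k$, and $S=\prod_eR_e$ labelings.

We assume that the mode sizes satisfy $I_k\ge d_k$, which includes the subcritical case emphasized in [1]. Local labels are identified with the first $d_k$ indices of mode $k$, and arrays are padded with zeros where necessary.

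**Definition 2 (FCTN decomposition [2]).** For a function $w$ on labelings, put
$$\mathcal T(w)=\sum_x w(x)\,\mathbf e_{x_1}\otimes\cdots\otimes\mathbf e_{x_N}.$$
Identifying the $k$th core with its $I_k\times d_k$ unfolding $A_k$, we set $\mathrm{FCTN}(A)=A\cdot\mathcal T(1)$.

If $w(x)=\prod_kh_k(x_k)$, then $\mathcal T(w)$ has the cores $\operatorname{diag}(h_k)$. By Cauchy–Schwarz, the Frobenius norm of a contraction of cores is at most the product of their Frobenius norms.

For an edge $e=\{i,j\}$ and an $R_e\times R_e$ matrix $M$, let $M^{(i)}$ be the $d_i\times d_i$ matrix that acts as $M$ on the label of $e$ and as the identity on the other labels. Then
$$\mathcal T(1)\times_iM^{(i)}=\mathcal T(1)\times_j(M^T)^{(j)}.\tag{2.1}$$
Hence replacing $(A_i,A_j)$ by $(A_iG^{(i)},A_j(G^{-T})^{(j)})$ preserves $\mathrm{FCTN}(A)$. A *gauge transformation* is a composition of such replacements.

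One of our real examples is simplest in complex coordinates.

**Definition 3 ($J$-real arrays).** Let $J$ be an involution of the label set of each edge. It acts on labelings and local labels, and it fixes the padding indices. A complex array is *$J$-real* if applying $J$ to all of its indices conjugates its entries.

For $J=\mathrm{id}$, this means real. In general, choose unitary matrices $U_e$ with $J$-real columns, and let $U_k=\bigotimes_{e\ni k}U_e$, extended by the identity on the padding indices. Multiply real cores on the left by $U_k$, and apply the gauge transformation $G=U_e^{-1}$ on every edge. Since $U_e^{-1}=U_e^TJ$, this maps real cores bijectively to $J$-real cores. It changes the tensor by the isometry $U$. Least squares statements about $J$-real networks are therefore statements about real networks.

PAM updates the blocks of $z=(A_1,\dots,A_N,\mathcal X,\mathcal E,\mathcal Y)$ in turn. Each update minimizes $f$ plus $\rho/2$ times the squared change of the block. This is Algorithm 3 of [1] with the initial rank equal to the maximal rank and without the stopping test. We assume $\lambda,\beta,\rho>0$ and $f_0=f(z^0)<\infty$.

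**Lemma 1.** *The PAM sequence has the following properties.*

*(a) $\|A_k^t\|_F\le\|A_k^0\|_F+\sqrt{2tf_0/\rho}$.*

*(b) $f\le f_0$ on the polygonal path through all block updates.*

*(c) Under full observation, either $\max_k\|A_k^t\|_F\to\infty$, or some cluster point $z^*$ satisfies $f(z^*)\le f_0$ and minimizes $f$ in each block separately.*

**Proof:** Each sweep decreases $f\ge0$ by at least $\frac\rho2\|z^{t+1}-z^t\|_F^2$. Thus the squared steps sum to at most $2f_0/\rho$, and Cauchy–Schwarz gives (a). Convexity in each block gives (b).

For (c), we have $\mathcal Y=\mathcal O$. Along a subsequence with bounded cores, $f\le f_0$ also bounds $\mathcal X$ and $\mathcal E$, so a cluster point $z^*$ exists. The steps tend to zero. Passing to the limit in each update, we find that every block of $z^*$ minimizes $f$ plus a proximal term centred at that block. By convexity, it minimizes $f$. $\square$

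**Lemma 2.** *Assume full observation, put $\kappa=\beta/(1+\beta)$, and let $f(z)<\lambda^2/(2\kappa)$. Then $\|\mathcal O-\mathrm{FCTN}(A)\|_F^2\le2f(z)/\kappa$. If $z$ minimizes $f$ in each block, then $A$ is a critical point of $\|\mathcal O-\mathrm{FCTN}(\cdot)\|_F^2$. Both conclusions hold with $\kappa=1$ for a minimizer of (1.1) of value below $\lambda^2/2$.*

**Proof:** Let $\mathcal R=\mathcal O-\mathrm{FCTN}(A)$. After minimization over $(\mathcal X,\mathcal E)$, an entry $u$ of $\mathcal R$ costs $\kappa u^2/2$ if $|u|\le\lambda/\kappa$, and more than $\lambda^2/(2\kappa)$ otherwise. The second case is excluded, which proves the inequality. The unique minimizing pair has $\mathcal E=0$ and $\mathcal X-\mathrm{FCTN}(A)=\kappa\mathcal R$.

The function $f$ is convex in $(\mathcal X,\mathcal E)$, and its nonsmooth part involves only $\mathcal E$. Blockwise minimality therefore selects this pair. Minimality in the cores then says that $\mathcal R$ is orthogonal to all first variations of $\mathrm{FCTN}(A)$. The same computation applies to (1.1). $\square$

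## 3 Local normal form of FCTN cores

**Definition 4 (Anchored sets).** A set $F$ of labelings is *anchored* if the following hold.

(A1) Every local label at every vertex occurs in some $x\in F$.

(A2) Every edge can be written as $e=\{i,j\}$ so that each $v\in[R_e]$ has an *anchor* $z^v$. This is a local label at $j$ with $z^v_e=v$ such that, for every local label $y$ at $i$ with $y_e=v$, some $x\in F$ has $x_i=y$ and $x_j=z^v$.

We show that all cores representing a tensor near $\mathcal T(1_F)$ are nearly diagonal. The proof reads the bonds off the infinitesimal symmetries of the tensor. Such symmetries were used in [4] to prove non-closedness and in [13] to reconstruct matrix products.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds with $C=(NS)^{c_0}$. Let $F$ be anchored and $J$-invariant, and let $A$ be $J$-real cores with*
$$\varepsilon=\|\mathrm{FCTN}(A)-\mathcal T(1_F)\|_F\le1/C.$$
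*After a $J$-real gauge transformation, $A_k=B_k\operatorname{diag}(h_k)$, where $B_k$ is square, $h_k$ is nowhere zero, and both are $J$-real. Moreover, with $w(x)=\prod_kh_k(x_k)$,*
$$\|B_k-I\|_F\le C\varepsilon,\qquad\max_x|w(x)-1_F(x)|\le C\varepsilon.$$

**Proof:** Write $\mathcal X=\mathrm{FCTN}(A)$, and let $\lesssim$ hide an absolute power of $NS$. Until Step 5, assume $I_k=d_k$.

*Step 1: invertibility.* The local labels at any $N-1$ vertices determine the labeling. Hence the rows of the mode-$k$ unfolding of $\mathcal T(1_F)$ have disjoint supports. They are nonzero by (A1). Therefore
$$\sigma_{\min}(X_{(k)})\ge1-\varepsilon\ge1/2,\tag{3.1}$$
and every $A_k$ is invertible.

*Step 2: a linear estimate.* Fix $e=\{i,j\}$ as in (A2). Let $y[u]$ denote $y$ with the label of $e$ changed to $u$. For matrices $a,b$, define
$$\mathcal L_{\mathcal Y}(a,b)=\mathcal Y\times_ia-\mathcal Y\times_jb,\qquad\ell(a,b)=\big(b(z^v,z^v[u])\big)_{u,v\in[R_e]}.$$
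Suppose that $\ell(a,b)=0$ and that all entries of $\mathcal L_{\mathcal T(1_F)}(a,b)$ have modulus at most $\mu$. We claim that all entries of $a$ and $b$ have modulus at most $2\mu$.

Let $y,y'$ be local labels at $i$ that differ on an edge $\{i,k\}$ with $k\ne j$. Choose $x\in F$ with $x_i=y$. Consider the entry whose index is $y'$ in mode $i$ and $x_l$ in each other mode $l$. The first term of $\mathcal L$ contributes $a(y',y)$. The second contributes zero, since the indices at $i$ and $k$ disagree. Thus $|a(y',y)|\le\mu$. The same argument applies to $b$.

Next let $x$ be any labeling with $x_e=v$. The entry with index $x_i[u]$ in mode $i$ and $x_l$ elsewhere gives
$$\big|a(x_i[u],x_i)\,1_F(x)-b(x_j,x_j[u])\,1_F(x[u])\big|\le\mu.\tag{3.2}$$
Taking $x\in F$ with $x_j=z^v$, we see from (A2) that all remaining entries of $a$ have modulus at most $\mu$. Taking $x[u]\in F$, we see from (A1) that all remaining entries of $b$ have modulus at most $2\mu$. This proves the claim.

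The operators $\mathcal L_{\mathcal X}$ and $\mathcal L_{\mathcal T(1_F)}$ differ in norm by at most $2\varepsilon$. Hence, for $c_0$ large,
$$\ell(a,b)=0\quad\Longrightarrow\quad\|(a,b)\|_F\lesssim\|\mathcal L_{\mathcal X}(a,b)\|_F.\tag{3.3}$$

*Step 3: choice of gauge.* For $M\in\mathbb C^{R_e\times R_e}$, put
$$a_M=A_iM^{(i)}A_i^{-1},\qquad b_M=A_j(M^T)^{(j)}A_j^{-1}.$$
By (2.1), $\mathcal L_{\mathcal X}(a_M,b_M)=0$. By (3.3), the linear map $M\mapsto\ell(a_M,b_M)$ is injective, and so it is bijective.

Let $D=\operatorname{diag}(D_v)$ be $J$-real, with distinct Gaussian integers $D_v$ of modulus at most $R_e$. Choose $M$ with $\ell(a_M,b_M)=\ell(D^{(i)},D^{(j)})$. Since $\mathcal L_{\mathcal T(1_F)}(D^{(i)},D^{(j)})=0$, applying (3.3) to the difference gives
$$\|a_M-D^{(i)}\|_F,\ \|b_M-D^{(j)}\|_F\le\delta,\qquad\delta\lesssim\varepsilon.\tag{3.4}$$
Replacing $M$ by $(M+J\bar MJ)/2$ preserves (3.4), so we may take $M$ to be $J$-real.

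We may assume $\delta\le1/4$. By the Bauer–Fike theorem and continuity of eigenvalues, each disc of radius $\delta$ about a $D_v$ contains an eigenvalue of $a_M$, and hence of $M$. These $R_e$ discs are disjoint. Thus $M=G\operatorname{diag}(\lambda_v)G^{-1}$ with $|\lambda_v-D_v|\le\delta$. The map $p\mapsto J\bar p$ sends the eigenline of $\lambda_v$ to that of $\lambda_{Jv}$, so $G$ can be chosen $J$-real.

Apply the gauge transformation $G$, and do so for every edge. Different edges act on different labels, so these operations do not interfere.

*Step 4: the columns.* Let $p$ be column $y$ of the new $A_k$. For each edge $e\ni k$, it is an eigenvector, with eigenvalue $\lambda_{y_e}$, of the corresponding matrix $a_M$ or $b_M$ in (3.4). Thus $\|(D^{(k)}-D_{y_e}I)p\|\le2\delta\|p\|$. Summing squares over the edges at $k$ gives
$$\sum_{y'\ne y}|p(y')|^2\le4N\delta^2\|p\|^2.$$
Put $h_k(y)=p(y)\ne0$ and $B_k=A_k\operatorname{diag}(h_k)^{-1}$. Then $\|B_k-I\|_F\lesssim\varepsilon$. The identity $\mathcal T(w)=B^{-1}\cdot\mathcal X$ gives the estimate for $w$.

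*Step 5: larger modes.* Let $A_k'$ consist of the first $d_k$ rows of $A_k$, and $A_k''$ of the rest. Apply Steps 1–4 to $A'$ to obtain $B_k'$ and $h_k$. Put $E_k=A_k''(A_k')^{-1}$. The tensor $\mathrm{FCTN}(A')\times_kE_k$ is a block of $\mathcal X$ on which $\mathcal T(1_F)$ vanishes. By (3.1), $\|E_k\|_F\le2\varepsilon$. Now take
$$B_k=\begin{pmatrix}B_k'&0\\E_kB_k'&I\end{pmatrix}.\qquad\square$$

## 4 Nonexistence of minimizers and divergence of PAM

In this section, constants in $O(\cdot)$ depend only on the network unless they arise from $f$, in which case they may also depend on $\beta$.

### 4.1 A degenerating curve

Take an induced cycle of the rank graph, with edges $e_1,\dots,e_n$, where $n\ge3$. Number the vertices so that $i$ lies on $e_i$ and $e_{i+1}$, with indices modulo $n$. Map the labels of each $e_i$ onto $\{0,1\}$, and let $b_i$ be the bit of $x_{e_i}$. Define
$$W(x)=\frac12\Big(\sum_{i<n}|b_i-b_{i+1}|-|b_n-b_1|\Big)=\sum_{1<i<n}b_i-\sum_{i<n}b_ib_{i+1}+b_1b_n.\tag{4.1}$$
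This is half the number of changes in the word $b_1\cdots b_n$, rounded down. Put $F=\{W=0\}$ and
$$\mathcal X(\tau)=\mathcal T(\tau^W)=\mathcal T(1_F)+\tau\mathcal Z+O(\tau^2),\qquad\mathcal Z=\mathcal T(1_{\{W=1\}}),\quad\|\mathcal Z\|_F\ge1.$$
This curve is a version of the degenerations in [4] and of the two-domain states in [5]. We use it in two settings.

- In the *split* setting, $J=\mathrm{id}$. The second formula in (4.1) gives real diagonal cores for $\mathcal X(\tau)$ whenever $\tau\ne0$.
- In the *twisted* setting, the ranks on the cycle are even and the two bit classes have equal size. The involution $J$ exchanges the classes on the cycle and is the identity elsewhere. Then $\mathcal X(\tau)$ is $J$-real for all real $\tau$. The first formula in (4.1) gives $J$-real cores whenever $\tau>0$.

The set $F$ is anchored. Any two cyclically adjacent bits extend to a word with at most one change, which gives (A1). For $e_i$ with $i<n$, anchor at vertex $i$ with $b_{i+1}=b_i$. For $e_n$, anchor at vertex $n-1$ with $b_{n-1}=b_n$. The other endpoint prescribes one further bit, and the word can be completed within $F$. Every other edge has an endpoint off the cycle, and any anchor there works.

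**Lemma 3.** *Let $A$ be $J$-real cores for which $\varepsilon=\|\mathrm{FCTN}(A)-\mathcal X(0)\|_F$ is sufficiently small. The normal form of Theorem 1 can be chosen with $w=\tau^W$ for a real $\tau\ne0$, so that*
$$\mathrm{FCTN}(A)=B\cdot\mathcal X(\tau),\qquad|\tau|+\sum_k\|B_k-I\|_F=O(\varepsilon).$$
*In the twisted setting, $\tau>0$.*

**Proof:** We first arrange that $w=1$ on $F$. The functions on $F$ of the form $\sum_k\psi_k(x_k)$ form a subspace cut out by finitely many integer linear forms. On the principal logarithm of $w|_F$, each form takes a value that lies in $2\pi\mathrm i\mathbb Z$ and is $O(\varepsilon)$. This value is therefore zero. So $\log w=\sum_k\psi_k$ on $F$ with $\psi_k=O(\varepsilon)$, and averaging makes the $\psi_k$ $J$-real. Move the factors $e^{\psi_k}$ from $h_k$ into $B_k$.

Now fix the labels off the cycle. For labels $u,u'$ of $e_i$ and $v,v'$ of $e_{i+1}$, the cross-ratio
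$$\frac{h_i(u,v)\,h_i(u',v')}{h_i(u,v')\,h_i(u',v)}\tag{4.2}$$
equals the same cross-ratio of $w$, however the remaining cycle labels are fixed. Two patterns $(b_i,b_{i+1})$ that differ in at most one bit can be completed within $F$ by the same remaining bits. Hence (4.2) equals $1$ if $u,u'$ have the same bit or $v,v'$ do.

It follows that $h_i$ is $\theta_i^{\,b_ib_{i+1}}$ times a function of $u$ and a function of $v$. Changing a label within its bit class preserves $F$, and $w=1$ on the zero word. Therefore
$$w=\prod_{i=1}^n\theta_i^{\,b_ib_{i+1}}\nu_i^{\,b_i}$$
for some nonzero numbers $\nu_i$. Flipping single bits within $F$ gives
$$\nu_i\theta_i=\nu_i\theta_{i-1}=1\quad(1<i<n),\qquad\nu_1=\nu_n=1,\qquad\theta_1\theta_n=1.$$
By (4.1), $w=\tau^W$ with $\tau=1/\theta_1=1/\theta_2$.

The number $\theta_1$ depends only on the off-cycle labels at vertex $1$, and $\theta_2$ only on those at vertex $2$. These vertices share no off-cycle edge, so $\tau$ is a single constant. It is $O(\varepsilon)$ because it is the value of $w$ on $\{W=1\}$.

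In the split setting, $\tau$ is real. In the twisted setting, take $u,v$ with bit $0$ and $u'=Ju$, $v'=Jv$ in (4.2). This gives $\theta_1=|h_1(u,v)|^2/|h_1(u,Jv)|^2>0$. $\square$

**Lemma 4.** *There is $r_0>0$ with the following property. Let $0<s\le r_0$, and let $\mathcal O$ be $J$-real with $\|\mathcal O-\mathcal X(-s)\|_F<s/2$. Let $A$ be $J$-real cores with $\|\mathrm{FCTN}(A)-\mathcal X(0)\|_F\le r_0$ and with $\tau>0$ in Lemma 3. Then $A$ is not a critical point of $\|\mathcal O-\mathrm{FCTN}(\cdot)\|_F^2$, and $\|\mathcal O-\mathrm{FCTN}(A)\|_F>s/4$.*

**Proof:** Put $\mathcal X=\mathrm{FCTN}(A)$ and $\varepsilon=\|\mathcal X-\mathcal X(0)\|_F$. Expanding the representation in Lemma 3 gives
$$\mathcal X-\mathcal X(0)=\sum_k\mathcal X(0)\times_k(B_k-I)+\tau\mathcal Z+O(\varepsilon^2).\tag{4.3}$$
At the index of a labeling $x$, the tensor $\mathcal X(0)\times_ka$ has the entry $a(x_k,x_k)1_F(x)$. It is therefore orthogonal to $\mathcal Z$. Consequently, whenever $\varepsilon=O(s)$ and $r_0$ is small,
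$$\langle\mathcal X-\mathcal O,\mathcal Z\rangle\ge(\tau+s)\|\mathcal Z\|_F^2-\tfrac s2\|\mathcal Z\|_F-O(s^2)\ge\tfrac s3\|\mathcal Z\|_F.\tag{4.4}$$
If $\|\mathcal X-\mathcal O\|_F\le s/4$, then $\varepsilon=O(s)$, and (4.4) gives a contradiction.

Suppose now that $A$ is critical. Then $\mathcal X-\mathcal O$ is orthogonal to the real span $V$ of the tensors $\mathcal X\times_ka$ with $a$ $J$-real. Write the first formula in (4.1) as $W=\sum_i\varphi_i(x_i)$. Then
$$\tau\mathcal X'(\tau)=\sum_i\mathcal X(\tau)\times_i\operatorname{diag}(\varphi_i).$$
Hence $\mathcal Z'=B\cdot\mathcal X'(\tau)=\mathcal Z+O(\varepsilon)$ belongs to $V$. By (4.3), so does
$$\mathcal V=\sum_k\mathcal X\times_k(B_k-I)+\tau\mathcal Z'=\mathcal X-\mathcal X(0)+O(\varepsilon^2).$$
Thus
$$\varepsilon^2+O(\varepsilon^3)=\langle\mathcal X-\mathcal X(0),\mathcal V\rangle=\langle\mathcal O-\mathcal X(0),\mathcal V\rangle=O(s\varepsilon),$$
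and so $\varepsilon=O(s)$. Now (4.4) gives $0=\langle\mathcal X-\mathcal O,\mathcal Z'\rangle\ge s/3-O(s^2)>0$, a contradiction. $\square$

### 4.2 Open sets of bad data

Put $f_*=\min\{\lambda^2/(2\kappa),\ \kappa r_0^2/8\}$. Let $\mathcal O$ lie in the ball of Lemma 4, with $s$ so small that $\|\mathcal O-\mathcal X(0)\|_F\le r_0/2$. Under full observation, Lemma 2 gives
$$f(z)<f_*\quad\Longrightarrow\quad\|\mathrm{FCTN}(A)-\mathcal X(0)\|_F<r_0.\tag{4.5}$$

**Theorem 2.** *Suppose that $I_k\ge d_k$ for all $k$ and that the rank graph has an induced cycle whose ranks are even. Fix $\lambda,\beta>0$, and let all entries be observed. There is a nonempty open set of real tensors $\mathcal O$ such that:*

*(a) $\mathcal O$ has no best Frobenius approximation by a real FCTN of the given rank;*

*(b) neither (1.1) nor (1.2) has a minimizer;*

*(c) $\inf f<f_*$, and $\max_k\|A_k^t\|_F\to\infty$ for every PAM sequence with $f_0<f_*$.*

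**Proof:** Use the ball of Lemma 4 in the twisted setting, with $s$ small, and transfer it to real coordinates by the isometry of Section 2. By Lemmas 3 and 4, no critical point of the least squares problem represents a tensor within $r_0$ of $\mathcal X(0)$.

Since $\mathcal X(0)$ is a limit of representable tensors, a best approximation would lie within $2\|\mathcal O-\mathcal X(0)\|_F\le r_0$ of it. This proves (a).

For the same reason, both infima in (b) are $O(s^2)$, so $\inf f<f_*$. Lemma 2 and (4.5) exclude every blockwise minimizer of $f$ with value below $f_*$. With $\kappa=1$, they also exclude a minimizer of (1.1). This proves (b), and Lemma 1(c) gives (c). $\square$

In the split setting, both sides of $\tau=0$ are representable. However, PAM cannot pass from one side to the other.

**Theorem 3.** *Suppose that $I_k\ge d_k$ for all $k$ and that the rank graph has a cycle. Fix $\lambda,\beta>0$, and let all entries be observed. There is an open set of tuples $(\mathcal O,A^0,\mathcal X^0,\mathcal E^0)$ on which PAM, with $\mathcal Y^0=\mathcal O$ and any $\rho>0$, satisfies*
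$$\max_k\|A_k^t\|_F\to\infty,\qquad\inf_t\|\mathrm{FCTN}(A^t)-\mathcal O\|_F>0.$$
*This set contains tuples in which $\mathcal O$ is exactly a real FCTN of the given rank.*

**Proof:** A shortest cycle is induced. Use it in the split setting. For cores as in Lemma 3, let $A_k'$ be the first $d_k$ rows of $A_k$, and define the continuous function
$$\Delta(A)=\big\langle\mathrm{FCTN}\big((A_1')^{-T},\dots,(A_N')^{-T}\big),\ \mathcal Z\big\rangle.$$
Inverse transposition turns the gauge transformation $G$ into the gauge transformation $G^{-T}$. So $\Delta$ is gauge invariant.

For a triangle, $W\le1$, and $\Delta$ has the sign of $\tau$. A longer cycle needs a different invariant, because higher powers of $1/\tau$ occur. We therefore detect the sign in a way that works for all $n$.

We claim that, for $r_0$ small, the sign of $\tau$ in Lemma 3 is determined by $\mathrm{FCTN}(A)$ and is locally constant in $A$. First we prove the following uniqueness statement:
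$$B\cdot\mathcal X(\tau)=\mathcal X(\tau'),\quad\tau\ne0,\quad\|B-I\|_F,|\tau|,|\tau'|\text{ small}\quad\Longrightarrow\quad\tau'=\tau.\tag{4.6}$$
Restricting to the first $d_k$ indices, we may assume $I_k=d_k$. For an edge $e=\{i,j\}$ and $D$ as in Step 3 of Theorem 1, put
$$(a,b)=\big(B_iD^{(i)}B_i^{-1},\,B_jD^{(j)}B_j^{-1}\big).$$
This pair lies in $\ker\mathcal L_{\mathcal X(\tau')}$. The left side of (4.6) is representable, whereas $\mathcal X(0)$ is not, by Lemma 3 with $\varepsilon=0$. So $\tau'\ne0$.

Define the product $(a,b)(a',b')=(aa',b'b)$. By (3.3), the kernel has dimension at most $R_e^2$. It is therefore the algebra of pairs $(a_M,b_M)$ formed from the diagonal cores of $\mathcal X(\tau')$. It contains the spectral idempotents $P_v$ of $(D^{(i)},D^{(j)})$ and the nearby spectral idempotents $P_v'$ of $(a,b)$. The element $(u,u')=\sum_vP_vP_v'$ is close to the identity and satisfies
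$$ua=D^{(i)}u,\qquad bu'=u'D^{(j)}.$$
Replace $(B_i,B_j)$ by $(uB_i,(u')^{-1}B_j)$. This preserves the equation in (4.6), and the new matrices commute with $D^{(i)}$ and $D^{(j)}$, respectively. The matrices $u,u'$ commute with the diagonal label matrices of all other edges. We may therefore treat the edges in turn, after which every $B_k$ is diagonal.

Thus $(\tau')^W=\tau^W\prod_kB_k(x_k,x_k)$, and all the diagonal entries are close to $1$. Evaluating on $\{W=1\}$ shows that $\tau'/\tau$ is close to $1$. Diagonal matrices can rescale $\tau$, so this argument establishes (4.6) only with the conclusion
$$\operatorname{sign}\tau'=\operatorname{sign}\tau.\tag{4.7}$$
We use only (4.7), and do not claim the equality in (4.6).

By (4.7), any two representations $B\cdot\mathcal X(\tau)$ of the same tensor, with $B$ near the identity and $\tau\ne0$ small, have the same sign. The cores $A_k$ have full column rank. Hence nearby cores have the form $\tilde B_kA_k$ with $\tilde B_k$ near the identity, and they represent $(\tilde BB)\cdot\mathcal X(\tau)$. This proves the claim.

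Now consider the tuples with $\mathcal O$ in the ball of Lemma 4, with $f_0<f_*$, and with positive sign at $A^0$. They form an open set. For $s$ small, it contains the tuple with
$$\mathcal O=\mathcal X(-s),\qquad\mathrm{FCTN}(A^0)=\mathcal X^0=\mathcal X(s),\qquad\mathcal E^0=0,$$
because then $f_0=O(s^2)$. Here $\mathcal O$ is exactly representable.

By Lemma 1(b) and (4.5), the sign is defined along the whole PAM path and at every cluster point. Being locally constant, it stays positive. Lemma 4 shows that the error exceeds $s/4$ at every iteration. Together with Lemma 2, it also excludes the cluster point in Lemma 1(c). Hence the cores tend to infinity. $\square$

## 5 Growth of the cores and iteration lower bound

We now apply Theorem 1 with $J=\mathrm{id}$ to a set $F$ defined by a metric.

### 5.1 A metric that forces repeated doubling

Doubling chains also drive the lower bounds in [11, 12], and De Loera and Onn [14] showed that three-way tables can encode arbitrary linear systems. The next construction fits $q^2$ doublings on $O(q)$ points.

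**Lemma 5.** *For every integer $q\ge1$, there is an integer metric $m$ on at most $30q$ points with the following property. Let*
$$F=\{(\xi,\eta,\zeta):m(\xi,\eta)+m(\eta,\zeta)=m(\xi,\zeta)\}.$$
*Suppose that $\Psi=\alpha_1(\xi,\eta)+\alpha_2(\eta,\zeta)+\alpha_3(\zeta,\xi)$ satisfies $|\Psi|\le1$ on $F$ and $\Psi\ge L\ge43$ off $F$. Then $\max\Psi\ge2^{q^2-1}(L-43)$.*

**Proof:** The points are divided into rows, middle points and columns. Put $H=2^{q^2}$.

*Rows and tests.* The middle points are the pairs $(g,i)\in[q]\times\{0,1,2,3\}$. Each row $r$ has a profile $p_r$ on them, with values in $[0,H]$.

- The row $o$ has profile zero.
- For $0\le a\le2q$, the main row $a$ has $p_a(g,\cdot)=2^{(g-1)q+\lfloor a/2\rfloor}v_a$. Here $v_a=(0,1,0,1)$ for even $a$, and $v_a=(0,1,1,2)$ for odd $a$.
- For $1\le g<q$, the link row $l_g$ has $p_{l_g}(g',\cdot)=2^{gq}(0,1,0,1)$ for every $g'$.

We use the following *tests* $(r,r';b,b')$. Each satisfies $p_r(b')-p_r(b)=p_{r'}(b')-p_{r'}(b)$.

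(T1) $(a,a+1;(g,i),(g,i'))$ for $a<2q$, where $ii'\in\{01,23\}$ for even $a$ and $ii'=03$ for odd $a$.

(T2) $(a,o;(g,i),(g,i'))$, where $ii'\in\{02,13\}$ for even $a$ and $ii'=12$ for odd $a$.

(T3) For $g<q$, the tests $(2q,l_g;(g,0),(g,3))$ and $(0,l_g;(g+1,0),(g+1,3))$, and the tests $(o,l_g;(g,i),(g+1,i))$ for $i=0,3$.

*Columns.* For a main row, put $P(a,(g,i))=p_a(g,i)+6Hag$. For the other rows, put $P(r,b)=p_r(b)$. A column $c$ is specified by integers $Q(b,c)$. It *certifies* a test if both $b$ and $b'$ minimize $P(r,\cdot)+Q(\cdot,c)$, and both minimize $P(r',\cdot)+Q(\cdot,c)$. Unspecified values of $Q$ below equal a sufficiently large integer.

Let $c(r';b,b')$ be the column with $Q=-P(r',\cdot)$ at $b$ and $b'$. Such columns certify (T2) and (T3). We need $3q$ of them for (T2), because they do not depend on $a$, and $4(q-1)$ for (T3). We also include the column $c_*=c(o;(1,0),(1,3))$.

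For (T1), take a column $c=(k,ii')$ for each $3\le k<5q$ and $ii'\in\{01,23,03\}$. Put
$$Q((g,j),c)=H(9g^2-6gk)-p_{k-3g}(g,j)\qquad\text{if }j\in\{i,i'\}\text{ and }0\le k-3g<2q.$$
For a main row $a'$, the sum $P+Q$ at such a middle point equals
$$H(k-a'-3g)^2-H(k-a')^2+p_{a'}(g,j)-p_{k-3g}(g,j).$$
Let $k=a+3g_0$ and $a'\in\{a,a+1\}$. The first square is at most $1$ for $g=g_0$ and at least $4$ otherwise. The profile terms vary by at most $2H$. So the minimum occurs at $g=g_0$. For the pairs $ii'$ in (T1), the two values there coincide. Thus all of (T1) is certified.

The total number of points is $(3q+1)+4q+(7q-3)+(15q-9)\le30q$.

*The metric.* Let $H'$ be the largest value of $|P|$ and $|Q|$. Give distinct points of the same class distance $4H'$, and put
$$m(r,b)=4H'+P(r,b),\quad m(b,c)=4H'+Q(b,c),\quad m(r,c)=\min_b\big(m(r,b)+m(b,c)\big).$$
The first two kinds of distance lie in $[3H',5H']$, and the third lies in $[6H',10H']$. If exactly two vertices of a triangle are in one class, the other two sides differ by at most $4H'$ and sum to at least $6H'$. If all three classes occur, the longest side is $m(r,c)$, which is at most the sum of the others. So $m$ is a metric. Moreover, $(r,b,c)\in F$ exactly when $b$ minimizes $P(r,\cdot)+Q(\cdot,c)$.

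*Doubling.* Put
$$\delta_r(b,b')=\alpha_1(r,b')-\alpha_1(r,b)-\alpha_1(o,b')+\alpha_1(o,b).$$
For every column $c$,
$$\delta_r(b,b')-\delta_{r'}(b,b')=\Psi(r,b',c)-\Psi(r,b,c)-\Psi(r',b',c)+\Psi(r',b,c).\tag{5.1}$$
For a certified test, this has modulus at most $4$.

Let $\sigma(a,g)=\delta_a((g,0),(g,3))$, and let $a<2q$ be even. By (T2), $\delta_a$ is at least $\sigma(a,g)-4$ on each of the pairs $01$ and $23$. By (T1), $\delta_{a+1}$ is at least $\sigma(a,g)-8$ on these pairs. By (T2), it is at least $-4$ on the pair $12$. Adding these and applying (T1) again gives
$$\sigma(a+2,g)\ge2\sigma(a,g)-24.$$
The four tests (T3) give $\sigma(0,g+1)\ge\sigma(2q,g)-16$. Thus $\sigma-40$ at least doubles in each of $q^2$ steps.

Finally, apply (5.1) with $r=0$, $r'=o$, $b=(1,0)$, $b'=(1,3)$ and $c=c_*$. The first triple is outside $F$, and the other three are in $F$. So $\sigma(0,1)\ge L-3$. Using (5.1) once more, we obtain
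$$2\max\Psi+2\ge\sigma(2q,q)\ge40+2^{q^2}(L-43).\qquad\square$$

### 5.2 Lower bound

**Theorem 4.** *There is an absolute constant $c_1$ with the following property. Let all ranks equal $R$, let $I_k\ge R^{N-1}$, and suppose that $R^{\lfloor N/3\rfloor}\ge90$. Put*
$$q=\big\lfloor R^{\lfloor N/3\rfloor}/30\big\rfloor,\qquad K=2^{q^2-4}.$$
*There is a tensor $\mathcal X_*$ with entries in $\{0,1\}$, which is a limit of real FCTNs of rank $R$, such that all real cores $A$ of rank $R$ and all $0<\varepsilon\le R^{-c_1N^2}$ satisfy*
$$\|\mathrm{FCTN}(A)-\mathcal X_*\|_F\le\varepsilon\quad\Longrightarrow\quad\prod_k\|A_k\|_F\ge\varepsilon^{-K}.$$

**Proof:** *Construction.* Split the vertices into groups $V_1,V_2,V_3$, each of size at least $\lfloor N/3\rfloor$, and choose a hub in each. Let $\eta,\zeta,\xi$ list the labels on the edges between $V_1,V_2$, between $V_2,V_3$, and between $V_3,V_1$, respectively.

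For each $j$ modulo $3$, mark $\lfloor N/3\rfloor$ edges from the hub of $V_j$ to $V_{j+1}$. Map their label tuples onto the metric space of Lemma 5. This assigns points $\pi\xi,\pi\eta,\pi\zeta$ to the three lists. Put
$$W=m(\pi\xi,\pi\eta)+m(\pi\eta,\pi\zeta)-m(\pi\zeta,\pi\xi)\ge0,\qquad F=\{W=0\}.$$

For $\tau>0$, define cores as follows. Each vertex outputs, as its mode index, the labels of its edges to the other groups. A non-hub endpoint of a marked edge copies that label to the edge leading to its own hub. All other edges within groups are forced to have label $1$. The hub of $V_j$ then sees both arguments of the $j$th term of $W$, and it contributes $\tau$ raised to that term.

After the modes in each group are merged, this FCTN is the tensor $\mathcal T(\tau^W)$ of a triangle with edge labels $\xi,\eta,\zeta$. Let $\mathcal X_*=\mathcal T(1_F)$ be its limit as $\tau\to0$.

The set $F$ contains all triples with $\pi\eta\in\{\pi\xi,\pi\zeta\}$. This gives (A1). For (A2), anchor a label $\eta$ by a label $\zeta$ over the same point. Anchor a label $\xi$ or $\zeta$ by a label $\eta$ over the same point.

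*A small weight.* Suppose that $A$ approximates $\mathcal X_*$ within $\varepsilon$. Delete the unused mode indices, and contract the cores within each group. This gives square cores $\hat A_1,\hat A_2,\hat A_3$ for the triangle, with error at most $\varepsilon$ and
$$\Gamma=\prod_j\|\hat A_j\|_F\le\prod_k\|A_k\|_F.$$
The triangle has at most $R^{N^2/3}$ labelings. For $c_1$ large, Theorem 1 therefore applies with $C\varepsilon\le e^{-43}\sqrt\varepsilon$.

Choose one label over each point of the metric space on each edge. Lemma 5 applies to $\Psi=-\log|w|$ with $L=43+\frac12\log(1/\varepsilon)$. It gives
$$\max_x1/|w(x)|\ge\varepsilon^{-4K}.$$

*From the weight to the cores.* The tensor $\mathcal X^\vee=\mathrm{FCTN}(\hat A_1^{-T},\hat A_2^{-T},\hat A_3^{-T})$ is unchanged by gauge transformations of $\hat A$. Hence it equals $B^{-T}\cdot\mathcal T(1/w)$. Since $\|B_j\|_2\le2$, we have $\|\mathcal X^\vee\|_F\ge\varepsilon^{-4K}/8$.

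On the other hand, the first unfolding of $\mathrm{FCTN}(\hat A)$ is $\hat A_1M$ with $\|M\|_F\le\|\hat A_2\|_F\|\hat A_3\|_F$. By (3.1),
$$\|\hat A_1^{-1}\|_F=\|M(\hat A_1M)^\dagger\|_F\le2\|\hat A_2\|_F\|\hat A_3\|_F.$$
Multiplying the three inequalities of this kind gives $\|\mathcal X^\vee\|_F\le8\Gamma^2$. Therefore $\Gamma\ge\varepsilon^{-2K}/8\ge\varepsilon^{-K}$. $\square$

**Corollary 1.** *In the setting of Theorem 4, let $0<\varepsilon\le R^{-c_1N^2}$ and $\|\mathcal X_0-\mathcal X_*\|_F\le\varepsilon/2$. This ball contains real FCTNs of rank $R$. Run PAM at rank $R$ with any data, observed set, parameters and initial point with $0<f_0<\infty$. If $\|\mathrm{FCTN}(A^t)-\mathcal X_0\|_F\le\varepsilon/2$, then*
$$t\ \ge\ \frac{\rho}{2f_0}\Big(\varepsilon^{-K/N}-\max_k\|A_k^0\|_F\Big)_+^2.$$

**Proof:** By Theorem 4, some core has norm at least $\varepsilon^{-K/N}$. Apply Lemma 1(a). $\square$

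Fix $N$ and take $\varepsilon=R^{-c_1N^2}$. If $f_0/\rho$ and the initial core norms are bounded by a polynomial in $R$, the corollary gives $t\ge2^{2^{\Omega(R^2)}}$.

### 5.3 Upper bound

The following degree argument is in the spirit of [8]. It uses quantifier elimination [15, Theorem 14.16]: if a subset of $\mathbb R^2$ is defined by one block of $p$ existential quantifiers and polynomials of degree at most $d\ge2$, then it has a quantifier-free description of degree $d^{O(p)}$.

**Theorem 5.** *Let $\mathcal X$ be any limit of real FCTNs of order $N$ and uniform rank $R$. For $0<\varepsilon<1$, there are cores of rank $R$ with error at most $\varepsilon$ and*
$$\prod_k\|A_k\|_F\le C_{\mathcal X}\,\varepsilon^{-K^+},\qquad K^+=2^{O(NR^{2N-2}\log N)}.$$

**Proof:** The mode ranks of $\mathcal X$ are at most $R^{N-1}$. After projecting onto its mode spaces, we may assume that the cores have at most $p=NR^{2N-2}$ entries. Let $u(s)$ be the least squared error subject to $\sum_k\|A_k\|_F^2\le s$. Then $u(s)\to0$. If $u$ vanishes somewhere, there is nothing to prove.

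Otherwise, describe the epigraph of $u$ by finitely many nonzero polynomials of degree at most $D=(2N)^{O(p)}$. Each boundary point $(s,u(s))$ is a zero of one of them. At such a zero, the two largest terms have comparable modulus. Thus $s^iu(s)^j$ lies between two positive constants for some nonzero integer pair with $|i|,|j|\le D$.

For large $s$, the number $u(s)$ is small, so $i$ and $j$ are nonzero and have the same sign. Hence $u(s)\le C's^{-1/D}$, where $C'$ depends on $\mathcal X$. It suffices to take $s$ proportional to $\varepsilon^{-2D}$. The norm product is then at most $s^{N/2}$, which gives $K^+=ND$. $\square$

## 6 Examples

*Rank two.* Take $N=3$ and ranks $(2,2,2)$ in the twisted setting. Then $\mathcal X(\tau)$ is the multiplication table of the algebra with $e_{ab}e_{bc}=\tau^{W(a,b,c)}e_{ac}$. Its $J$-real part is generated by $\mathbf i=\mathrm i(e_{00}-e_{11})$ and $\mathbf j=e_{01}+e_{10}$, which satisfy
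$$\mathbf i^2=-1,\qquad\mathbf j^2=\tau,\qquad\mathbf{ij}=-\mathbf{ji}.$$
This is the algebra of real $2\times2$ matrices for $\tau>0$ and Hamilton's quaternions for $\tau<0$. For small $\tau<0$, its $4\times4\times4$ multiplication table in the basis $1,\mathbf i,\mathbf j,\mathbf{ij}$ has no best real approximation of FCTN rank $(2,2,2)$. Neither does any sufficiently close tensor.

*Size of the exponent.* Theorem 4 gives $K=2^{96}$ for $N=3$ and $R=300$. It gives $K=2^{285}$ for $N=27$ and $R=2$.

## 7 Conclusion

We proved a local normal form for FCTN cores and applied it to the nonconvex model at fixed rank, with $I_k\ge d_k$. Under full observation, an induced cycle of even ranks removes the minimizer on an open set of data, and any cycle makes PAM diverge on an open set of inputs. For uniform rank with $R^{\lfloor N/3\rfloor}\ge90$, the logarithm of the worst-case growth exponent lies between $\Omega(R^{2\lfloor N/3\rfloor})$ and $O(NR^{2N-2}\log N)$. A bound on the cores would restore bounded iterates, but Theorem 4 shows that a moderate bound excludes accurate approximations of some low-rank tensors. The exact order of that logarithm, nonexistence on open sets for odd ranks, and the effect of overestimating the rank remain open.
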